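# A Short Proof of Convergence for Control Variate Forward Gradient Descent, with Exact Learning Rate Ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

The control variate forward gradient lets a learned surrogate model guide the optimization of a black-box numerical solver. Its main guarantee is a three-part convergence theorem of Arisaka & Li (2024). However, the second and third parts are false as stated, because they admit learning rates at which the iteration diverges on a two-dimensional quadratic. The literal statement therefore cannot be proved. We give a short, self-contained proof of the first part unchanged, and of the other two parts, with their original rates and constants, for exactly those parameter values at which they are true. For learning rates up to $1/L$, where $L$ is the smoothness constant, the key step is one application of strong convexity along a ray from the minimizer. One more lemma covers all larger learning rates.

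## 1. Introduction

Many numerical solvers can be evaluated but not differentiated automatically. To train neural networks together with such solvers, Arisaka & Li (2024) introduced non-intrusive gradient-based meta-solving (NI-GBMS). It estimates a gradient from one random directional derivative and reduces the variance with a surrogate model. Their Theorem 4.1 asserts linear convergence on smooth strongly convex functions with (a) no surrogate, (b) a fixed surrogate, and (c) an adaptive surrogate.

Their proof expands the second moments of two estimators, inserts the result into the descent lemma, and applies the Polyak–Łojasiewicz inequality in each of the three cases. However, the second step loses a term. The loss does not affect (a), but it leads to learning rate ranges in (b) and (c) that are too large. Restoring the term gives a valid proof, which then misses cases where the stated bounds do hold.

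We use a more direct argument. We view each update as an exact gradient step followed by centered noise, so only the variance of the estimator is needed. We then bound the exact step by comparing it with a point farther along the same ray from the minimizer. This point is chosen so that the quadratic terms from smoothness and strong convexity cancel.

The paper makes three contributions:

1. In Section 3, we obtain the variance theorem of Arisaka & Li, including the optimality of Rademacher directions, from a single identity.
2. In Section 4.1, we establish part (a) as stated and parts (b) and (c) under conditions on the learning rate that are necessary and sufficient.
3. In Section 4.2, we give a counterexample to the original ranges and locate the error in the original proof.

## 2. Related Work

**Forward Gradients and Control Variates.** Forward gradients are studied by Baydin et al. (2022) and Belouze (2022). Correcting a gradient sketch by a reference vector also underlies SEGA (Hanzely et al., 2018). Ryabchenko et al. (2026) analyze a Gaussian version for nonconvex problems and write the control variate in the matrix form used here. Our variance computation separates the diagonal of $vv^\top$ from its other entries, as in the analysis of the trace estimator of Hutchinson (1989).

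**Stochastic Gradient Descent.** The standard route to linear convergence combines the descent lemma with the inequality of Polyak (1963); see Theorems 4.6 and 5.1 of Bottou et al. (2018). The latter treats geometrically decaying noise, and our final induction in (c) is the same as theirs. This route is the simplest earlier one that we know. With the lost term restored, it proves (b) for $\alpha\le 1/(L(1+(d-1)r))$, in the notation of Section 4. This is smaller than the claimed $1/(Ldr)$ for every $r<1$.

**Sharp Bounds for a Gradient Step.** Taylor et al. (2018) found the exact contraction factor of gradient descent in function value, using the interpolation inequalities of Taylor et al. (2017). Berg Thomsen et al. (2026) shortened that proof to three interpolation inequalities and one square. We recover the same factor for $\alpha\le1/\mu$ along the way.

The statement of our Lemma A.2 is not new. It follows from Lemma 3.1 of Zhang & Zhang (2019) and the Polyak–Łojasiewicz inequality, and they too replace $L$ by $1/\alpha$. Our proof needs neither result. It adapts the familiar device of using convexity along a segment that ends at the minimizer (see, e.g., Nesterov, 2013). None of the results cited in this section is assumed below.

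## 3. Method: Control Variate Forward Gradient

We first recall the estimator. Let $v\in\mathbb R^d$ have independent components with mean zero and variance one, so that $\mathbb E[vv^\top]=I$.

**Definition 3.1** (Control variate forward gradient; Arisaka & Li, 2024). Given a differentiable objective $f$ and a differentiable surrogate $\hat f$ on $\mathbb R^d$, set
$$
h_v(\theta)=vv^\top\nabla f(\theta)-vv^\top\nabla\hat f(\theta)+\nabla\hat f(\theta). \tag{1}
$$

The next statement is their Theorem 3.4.

**Theorem 3.2** (Mean and variance). *Let $e=\nabla f(\theta)-\nabla\hat f(\theta)$. Then $\mathbb E[h_v(\theta)]=\nabla f(\theta)$ and*
$$
\mathbb E\|h_v(\theta)-\nabla f(\theta)\|^2\ge(d-1)\|e\|^2, \tag{2}
$$
*with equality when the components of $v$ are Rademacher variables, that is, uniform on $\{-1,1\}$.*

See Appendix A.1 for the proof.

## 4. Analysis

Let $0<\mu\le L$, and let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex and $L$-smooth, with minimizer $\theta_*$. Thus $f-\frac\mu2\|\cdot\|^2$ is convex, and for all $x,z$,
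$$
\frac\mu2\|z-x\|^2\le f(z)-f(x)-\nabla f(x)\cdot(z-x)\le\frac L2\|z-x\|^2. \tag{3}
$$
In the setting analyzed by Arisaka & Li, NI-GBMS starts from given $\theta_0$ and $\hat f_0$ and iterates
$$
\theta_{k+1}=\theta_k-\alpha h_v(\theta_k). \tag{4}
$$
Step $k$ uses the surrogate $\hat f_k$ and a fresh Rademacher vector $v$, independent of $(\theta_k,\hat f_k)$. The rule that updates the surrogate may be arbitrary. We write
$$
\Delta_k=\mathbb E[f(\theta_k)-f(\theta_*)],\qquad e_k=\nabla f(\theta_k)-\nabla\hat f_k(\theta_k),\qquad q=\max_{\lambda\in\{\mu,L\}}(1-\alpha\lambda)^2 .
$$

### 4.1 Theoretical Analysis

**Theorem 4.1** (Convergence). *Let $0<\alpha\le1/\mu$.*

**(a) (No surrogate model)** *If every $\hat f_k$ is zero and $\alpha\le\frac1{Ld}$, then*
$$
\Delta_k\le(1-\alpha\mu)^k\Delta_0\qquad(k\ge0). \tag{5}
$$

**(b) (Fixed surrogate model)** *Let $\hat f_k=\hat f$ for all $k$, where $\|\nabla f-\nabla\hat f\|^2\le r\|\nabla f\|^2$ everywhere and $r\in[0,1]$. Then (5) holds provided that*
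$$
\alpha\le\min\left\{\frac1{\mu+L(d-1)r},\ \frac{2L-\mu}{L^2(1+(d-1)r)}\right\}. \tag{6}
$$

**(c) (Adaptive surrogate model)** *Let $\mathbb E\|e_k\|^2\le\xi^k\|e_0\|^2$ for all $k$, where $\xi\in(0,1)$. Put*
$$
C=\max\left\{\frac{\alpha Ld\|e_0\|^2}{\mu},\ \Delta_0\right\},\qquad \rho=\max\{1-\alpha\mu,\ \xi\}.
$$
*Then*
$$
\Delta_k\le C\rho^k\qquad(k\ge0), \tag{7}
$$
*provided that*
$$
q+\frac{d-1}{2d}\,\alpha\mu\le\rho. \tag{8}
$$

The bounds (5) and (7), including $C$ and $\rho$, are those of Arisaka & Li. The difference is that they allow every $\alpha\le\min\{1/\mu,1/(Ldr)\}$ in (b), with $r<1$, and every $\alpha\le1/\mu$ in (c). Our conditions remove precisely the parameter values at which those claims fail.

**Theorem 4.2** (Sharpness). *Fix $d\ge1$, $0<\mu\le L$, $0<\alpha\le1/\mu$, $r\in[0,1]$ and $\xi\in(0,1)$. If (6) fails, there is a quadratic instance that meets the other hypotheses of (b) and violates (5) at $k=1$. If (8) fails, there is a quadratic instance that meets the other hypotheses of (c) and violates (7) at $k=1$.*

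Appendix A.1 proves Theorem 4.1 for $\alpha\le1/L$. Appendix A.2 treats longer steps, and Appendix A.3 proves Theorem 4.2.

Condition (6) can be rearranged into the equivalent form
$$
(1-\alpha\lambda)^2+\alpha^2\lambda L(d-1)r\le1-\alpha\mu\qquad\text{for }\lambda=\mu\text{ and }\lambda=L. \tag{9}
$$
It contains the entire original range whenever $r\ge\max\{\mu/L,1/d\}$. Indeed, in that case $\mu+L(d-1)r\le Ldr$ and $1+(d-1)r\le(2-\mu/L)dr$.

Condition (8) holds for every $d$ and $\xi$ when $\alpha\le\min\{1/L,1/(2\mu)\}$. To see this, put $t=\alpha\mu\le\frac12$ and note that $q+\frac t2=(1-t)^2+\frac t2\le1-t$. The qualitative conclusions of Arisaka & Li therefore survive: an accurate surrogate permits longer steps, and a converging surrogate can give a rate independent of the dimension.

### 4.2 Toy Example: Divergence in the Original Ranges

Take $d=2$ and $f(x)=\frac12(4x_1^2+x_2^2)$, so that $\mu=1$ and $L=4$. Use the perfect surrogate $\hat f_k=f$. It satisfies the hypothesis of (b) with $r=1/8$ and that of (c) with any $\xi$. Both original ranges then allow $\alpha=1$. Since $h_v=\nabla f$, starting from $\theta_0=(1,0)$ gives
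$$
\theta_k=((-3)^k,0),\qquad\Delta_k=2\cdot9^k .
$$

The error lies in Lemma A.1 of Arisaka & Li (2024, arXiv version). It uses $d\|e\|^2$ for the second moment of the estimator, whose actual value is $\|\nabla f\|^2+(d-1)\|e\|^2$. The two agree when $\hat f=0$, which is why (a) is unaffected.

## 5. Conclusion

We proved the convergence bounds of Arisaka & Li for every choice of parameters in their theorem at which the bounds are valid, and gave a counterexample for every other choice. For $\alpha\le1/L$, the proof rests on one variance identity and two one-step inequalities, each proved in a few lines. Like the original theorem, ours uses exact directional derivatives and assumes the decay of the surrogate error in (c). Establishing that decay for trained neural surrogates is a separate question.

## References

Arisaka, S. and Li, Q. Accelerating legacy numerical solvers by non-intrusive gradient-based meta-solving. *ICML*, PMLR 235:1689–1708, 2024. arXiv:2405.02952.

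Baydin, A. G., Pearlmutter, B. A., Syme, D., Wood, F., and Torr, P. Gradients without backpropagation. arXiv:2202.08587, 2022.

Belouze, G. Optimization without backpropagation. arXiv:2209.06302, 2022.

Berg Thomsen, D., Upadhyaya, M., Goujaud, B., Dieuleveut, A., and Taylor, A. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

Bottou, L., Curtis, F. E., and Nocedal, J. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.

Hanzely, F., Mishchenko, K., and Richtárik, P. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018. arXiv:1809.03054.

Hutchinson, M. F. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 18(3):1059–1076, 1989.

Nesterov, Y. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

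Polyak, B. T. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

Ryabchenko, A., Qian, J., and Mou, W. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277, 2026.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *Journal of Optimization Theory and Applications*, 178:455–476, 2018. arXiv:1705.04398.

Zhang, X. and Zhang, H. A new exact worst-case linear convergence rate of the proximal gradient method. arXiv:1902.09181, 2019.

## A. Appendix

### A.1 Proofs

**Proof of Theorem 3.2.** By (1), $h_v-\nabla f=(vv^\top-I)e$, which has mean zero. Its $i$th coordinate is
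$$
(v_i^2-1)e_i+v_i\sum_{j\ne i}v_je_j .
$$
The sum is independent of $v_i$, with mean zero and variance $\|e\|^2-e_i^2$. Taking mean squares, first conditionally on $v_i$, and adding over $i$ gives
$$
\mathbb E\|h_v-\nabla f\|^2=\sum_i\mathbb E\big[(v_i^2-1)^2e_i^2\big]+(d-1)\|e\|^2 .
$$
The first term is nonnegative and vanishes for Rademacher variables. ∎

**Proof of Theorem 4.1 for $\alpha\le1/L$.** From now on, translate so that $\theta_*=0$ and $f(0)=0$. For a point $x$, write $g=\nabla f(x)$ and $y=x-\alpha g$. Write $g_k,y_k$ for these quantities at $x=\theta_k$. We use one lemma for the noise and one for the exact step.

**Lemma A.1** (Noise). *For every $\alpha>0$,*
$$
\Delta_{k+1}\le\mathbb E f(y_k)+\tfrac12\alpha^2L(d-1)\,\mathbb E\|e_k\|^2. \tag{10}
$$

*Proof.* Apply the upper bound in (3) at the base point $y_k$, with displacement $\theta_{k+1}-y_k=-\alpha(h_v(\theta_k)-g_k)$, and average over $v$. By Theorem 3.2, the linear term vanishes and the quadratic term equals $\frac12\alpha^2L(d-1)\|e_k\|^2$. Now take total expectations. ∎

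**Lemma A.2** (Short step). *If $0<\alpha\le1/L$, then*
$$
f(y)\le(1-\alpha\mu)\Big(f(x)-\frac\alpha2\|g\|^2\Big). \tag{11}
$$

*Proof.* Let $t=\alpha\mu$. By continuity in $\alpha$, we may assume $t<1$. Put $z=y/(1-t)$, so that $z-y=tz$. Strong convexity on the segment from $0$ to $z$ gives the first line below. The upper bound in (3), with $L$ increased to $1/\alpha$ and the square completed, gives the second:
$$
\begin{aligned}
\frac{f(y)}{1-t}&\le f(z)-\frac{\mu t}2\|z\|^2,\\
f(z)&\le f(x)-\frac\alpha2\|g\|^2+\frac1{2\alpha}\|z-y\|^2 .
\end{aligned}
$$
The last term equals $\frac{\mu t}2\|z\|^2$, so adding the two lines proves (11). ∎

We can now read off the three parts.

**(a), (b)** We have $\|e_k\|^2\le r\|g_k\|^2$, with $r=1$ in (a). Hence (10) and (11) give
$$
\Delta_{k+1}\le(1-\alpha\mu)\Delta_k-\frac\alpha2\big(1-\alpha\mu-\alpha L(d-1)r\big)\,\mathbb E\|g_k\|^2 .
$$
The factor $1-\alpha\mu-\alpha L(d-1)r$ is nonnegative, by $\alpha Ld\le1$ in (a) and by (6) in (b). This proves (5).

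**(c)** Minimizing over $z$ the lower and upper bounds on $f(z)$ in (3) gives $f(x)-\frac{\|g\|^2}{2\mu}\le0\le f(x)-\frac{\|g\|^2}{2L}$, that is,
$$
2\mu f(x)\le\|g\|^2\le2Lf(x). \tag{12}
$$
Thus (11) implies $f(y)\le(1-\alpha\mu)^2f(x)\le qf(x)$. By definition, $\Delta_0\le C$, $\alpha Ld\|e_0\|^2\le\mu C$ and $\xi\le\rho$. If $\Delta_k\le C\rho^k$, then (10) and (8) yield
$$
\Delta_{k+1}\le\Big(q+\frac{d-1}{2d}\,\alpha\mu\Big)C\rho^k\le C\rho^{k+1}. \tag{13}
$$
Induction gives (7). ∎

### A.2 Analysis for long steps

It remains to prove (b) and (c) for $1/L<\alpha\le1/\mu$. In this range $\mu<L$. Only Lemma A.2 needs to be replaced.

**Lemma A.3** (Long step). *Let $1/L<\alpha\le1/\mu$ and $A=f(x)-\frac{\|g\|^2}{2L}$. Then*
$$
f(y)\le(1-\alpha^2L\mu)A+\frac{(1-\alpha L)^2}{2L}\|g\|^2. \tag{14}
$$

*Proof.* Put $p=x-g/L$ and define
$$
\phi(z)=A+\tfrac L2\|z-p\|^2-f(z),\qquad \ell(z)=A+\tfrac L2\|z-p\|^2-\tfrac L2\|z\|^2 .
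$$
Then (14) says that $\phi(y)\ge\alpha^2L\mu A$. The upper bound in (3), at the base points $x$ and $0$, gives $\phi\ge0$ and $\phi\ge\ell$, respectively. Also $\phi(x)=0$, and $\phi-\frac{L-\mu}2\|\cdot\|^2$ is concave by the strong convexity of $f$.

The function $\ell$ is affine. Set $w=\nabla\ell/(L-\mu)=-Lp/(L-\mu)$ and $K=\frac{L-\mu}2\|w\|^2$, so that $\nabla\ell\cdot w=2K$. For all $z$ and $t\in(0,1]$, concavity followed by the two lower bounds on $\phi$ gives
$$
\begin{aligned}
\phi(z)&\ge t\,\phi\big(z+(1-t)w\big)+(1-t)\,\phi(z-tw)-t(1-t)K\\
&\ge t\big(\ell(z)+(1-t)K\big).
\end{aligned} \tag{15}
$$
Taking $z=x$, dividing by $t$ and letting $t\to0$ shows that $\ell(x)\le-K$. Direct substitution gives $\ell(p)=A-(1-\mu/L)K$. Since $y=\alpha Lp-(\alpha L-1)x$ and $\alpha L>1$,
$$
\ell(y)=\alpha L\,\ell(p)-(\alpha L-1)\,\ell(x)\ge\alpha LA-(1-\alpha\mu)K .
$$
Now (15) with $z=y$ and $t=\alpha\mu$ gives $\phi(y)\ge\alpha^2L\mu A$. ∎

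**Proof of Theorem 4.1 for $\alpha>1/L$.** By (12), we can write $\|g\|^2=2\lambda f(x)$ with $\lambda\in[\mu,L]$. Then (14) reads
$$
f(y)\le\chi(\lambda)f(x),\qquad \chi(\lambda)=(1-\alpha^2L\mu)\Big(1-\frac\lambda L\Big)+(1-\alpha L)^2\frac\lambda L .
$$
The function $\chi$ is affine and equals $(1-\alpha\lambda)^2$ at $\lambda=\mu$ and $\lambda=L$. It therefore suffices to check these two endpoints.

**(b)** By (9), $\chi(\lambda)+\alpha^2\lambda L(d-1)r\le1-\alpha\mu$ on $[\mu,L]$. Hence
$$
f(y)+\tfrac12\alpha^2L(d-1)r\|g\|^2\le(1-\alpha\mu)f(x),
$$
and (10) gives $\Delta_{k+1}\le(1-\alpha\mu)\Delta_k$.

**(c)** We have $\chi\le q$ on $[\mu,L]$. Hence $f(y)\le qf(x)$, and (13) applies unchanged. ∎

### A.3 Details of the sharpness examples

**Proof of Theorem 4.2.** For $\lambda\in\{\mu,L\}$ and $\beta\ge0$, take
$$
f(x)=\frac\lambda2x_1^2+\frac L2\sum_{i=2}^dx_i^2,\qquad\theta_0=(1,0,\dots,0),\qquad\hat f_0=(1-\beta)f .
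$$
Then $\Delta_0=\lambda/2$ and $e_0=\beta\lambda\theta_0$. The first coordinate of $\theta_1$ is $1-\alpha\lambda$, and every other coordinate is $\pm\alpha\beta\lambda$. Therefore
$$
\frac{\Delta_1}{\Delta_0}=(1-\alpha\lambda)^2+\alpha^2\lambda L(d-1)\beta^2. \tag{16}
$$

If (6) fails, choose $\lambda$ violating (9), set $\beta^2=r$, and keep the surrogate fixed. Then (16) gives $\Delta_1>(1-\alpha\mu)\Delta_0$.

If (8) fails, choose $\lambda$ with $(1-\alpha\lambda)^2=q$, set $\beta^2=\mu/(2\alpha\lambda Ld)$, and let $\hat f_k=f$ for $k\ge1$. The decay hypothesis holds because $e_k=0$ for $k\ge1$. This choice of $\beta$ makes $C=\Delta_0$, so (16) gives
$$
\Delta_1=\Big(q+\frac{d-1}{2d}\,\alpha\mu\Big)C>\rho C .
$$

The last sequence of surrogates can also be generated by NI-GBMS itself. Regard $\beta$ as the trainable weight. The surrogate loss $(e_k\cdot v)^2$ of NI-GBMS equals $\beta^2\lambda^2$ at $k=0$. One gradient step with learning rate $1/(2\lambda^2)$ sends $\beta$ to zero, where it stays. ∎
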